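\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\begin{document}

\title{Consequences of power-law group sizes for the tragedy of the commune:\\ an inverse-square law of cheating in the \textit{Dictyostelium} game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \textit{Dictyostelium} game, which combines an exponential benefit with a linear cost, fluctuations in group size can split a population into cooperators and cheaters. Here we ask what the population then looks like when group sizes span many scales. We assume that the frequency of groups of size $k$ follows a power law $k^{-\tau}$ with $\tau<3$, from single players up to a cutoff $N$ not exceeding the benefit parameter. Geometric and logarithmic distributions are included. We prove that in every uninvadable population the fraction of players whose scaled level of cheating exceeds $u$ is asymptotically $(3-\tau)/u$ for $1\ll u\ll N$. The number of coexisting strategies is at least of order $(\log N)^2$, and at least $(1-o(1))(\log N/2\pi)^2$ for the two distributions just named. We do not prove a matching upper bound. The mean level of cheating is $(3-\tau)\log N+O(1)$, so for geometric group sizes diversification lowers it from about $N$ to about $3\log N$. Along every replicator trajectory that starts with all strategies present, the formula for the mean holds on time average, and the tail law holds at most scales for most of the time. By contrast, for a fixed size distribution that has finite variance and includes single players, the number of strategies stays bounded however large the benefit becomes.
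\end{abstract}

\section{Introduction}

Members of a cooperating group seldom contribute equally. Doebeli et al.\ \cite{DHK} showed that such inequality can evolve in an initially uniform population, through evolutionary branching of the level of investment. They called this outcome the tragedy of the commune. Br\"annstr\"om and Dieckmann \cite{BD} found it in a model of stalk formation in the social amoeba \textit{Dictyostelium}, where variation in the number of strains per aggregate produces a dimorphism of stalked and stalkless forms.

Br\"annstr\"om, Gross, Blasius, and Dieckmann \cite{BGBD} placed both examples in a general theory. For payoffs that depend on a player's own investment and on the group's mean investment, they showed that the mean group size fixes the singular strategy, while the mean inverse group size decides whether it branches. Because this analysis is local, it leaves open the composition of the population that emerges.

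That composition should depend on the whole distribution of group sizes. In nature these sizes often range over orders of magnitude, following logarithmic distributions or truncated power laws \cite{BDF,MJS}. Later studies have examined the shape of the distribution in games with two strategies \cite{Pena,PN,BPR}. Fontanari and Santos \cite{FS}, for example, found that a logarithmic distribution can preserve cooperators in a snowdrift game as the mean size diverges. In such games, however, the number of strategies cannot evolve.

Many coexisting types and power-law abundances are known from hierarchical competition--colonization models \cite{KLDP,BDL}. There the hierarchy is imposed by a discontinuous rule of competition. Analytic payoffs, in contrast, generally rule out a continuum of coexisting types \cite{GM}, so a formal power-law solution need not describe any actual population.

This paper determines the composition of the population in the \textit{Dictyostelium} game for power-law group sizes with exponent below three and sufficiently large benefits. The game suits the question because any fixed group size supports exactly one strategy, so all diversity is due to fluctuations. We first describe the model. We then establish an inverse-square law for levels of cheating, a formula for their mean, and a lower bound on the number of coexisting strategies. We know of no earlier result of these kinds for games with fluctuating group size. The longer proofs are given in two appendices.

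\section{The \textit{Dictyostelium} game with broadly distributed group size}

In this section we introduce the payoffs and the population dynamics, following \cite{BGBD}, and then specify the distributions of group size to be studied.

\subsection{Payoffs}

A player who invests $r_i\in[0,1]$ in a group with mean investment $r_{\rm s}$ receives $(1-r_i)e^{\alpha r_{\rm s}}$, where $\alpha\ge1$ measures the benefit of cooperation. We call
\[
u=\alpha(1-r)\in[0,\alpha]
\]
the level of cheating. Up to a constant factor, the payoff in a group of size $k$ is
\begin{equation}
u_i\exp\Big(-\frac{u_1+\dots+u_k}{k}\Big).
\label{pay}
\end{equation}
This also describes a shared resource whose yield per unit effort falls exponentially with mean effort.

A fraction $q_k$ of groups has size $k$, so a player joins such a group with probability $p_k=kq_k/\langle k\rangle$. Conditions (4)--(6) of \cite{BGBD} show that for $\alpha>\langle k\rangle$ the singular strategy is $u^*=\langle k\rangle$. It is convergence stable, and it is a branching point when $\langle k\rangle\langle k^{-1}\rangle>2$.

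\subsection{Demographic dynamics and uninvadable states}

A population state is a probability measure $\mu$ on $[0,\alpha]$, and $\mu(>u)$ denotes the fraction of players above level $u$. We exclude the state concentrated at $0$, which every mutant can invade. For real $k>0$ let
\[
\psi(k)=\int k\,(1-e^{-u/k})\,d\mu(u).
\]
This function is increasing, with $0\le\psi(k)\le k$. When groups form at random, the expected payoff of strategy $u$, the mean payoff, and the relative fitness are
\[
W(u)=u\sum_{k\ge1}p_k\Big(1-\frac{\psi(k)}k\Big)^{k-1}e^{-u/k},
\qquad w=\int W\,d\mu,\qquad F=\frac Ww .
\]
The state changes according to
\begin{equation}
\partial_t\mu_t=(F-1)\,\mu_t .
\label{rep}
\end{equation}
This is the replicator equation of \cite{BGBD} divided by $w$, so time is counted in generations. Every trajectory lasts infinitely many generations: since $W(u)\ge ue^{-\alpha}$, frequencies would otherwise grow without bound in the original time.

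A state is \emph{uninvadable} if $F\le1$ on $[0,\alpha]$, in which case $F=1$ on its support. These states are the symmetric Nash equilibria, and one exists by Glicksberg's fixed-point theorem \cite{Gl}. Each contains finitely many strategies, because $F$ is an entire function with $F(0)=0$. For a fixed group size $k$ we have $W(u)\propto ue^{-u/k}$, so the only uninvadable state is the single strategy $\min(k,\alpha)$.

\subsection{Broad distributions of group size}

Fix $\tau<3$, $0<\gamma\le1$ and $K>0$, and put
\[
\theta=3-\tau .
\]
Let $N$ be an integer with $4\le N\le\alpha$. We call the distribution \emph{broad} if $q_k=Ak^{-\tau}b_k$ for some $A>0$, where
\begin{align}
|\log b_k|&\le K\big(k^{-\gamma}+(k/N)^\gamma\big)\qquad(1\le k\le N),\label{H1}\\
\sum_{k>N}b_k\,k^{\theta-2}\min(k,\alpha)&\le KN^\theta .\label{H2}
\end{align}
The first condition asks for a power law between $1$ and $N$. The second limits the influence of larger groups.

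Two families satisfy these conditions with $\gamma=1$ and with $K$ depending only on $\tau$. The first is $q_k\propto k^{-\tau}e^{-k/N}$, which contains the geometric ($\tau=0$) and logarithmic ($\tau=1$) distributions. The second is the pure power law $q_k\propto k^{-\tau}$ with $2<\tau<3$, for which we take $N=\lfloor\alpha\rfloor$.

For broad distributions, the constants $C$ and those implied by $O(\cdot)$ depend only on $\tau,\gamma,K$ and on auxiliary parameters such as $\varepsilon$ and $\beta$. They never depend on $N$, $\alpha$, or the population state.

\section{Evolutionary consequences of broadly distributed group size}

We first show that finite variance limits diversity. For broad distributions, we then describe the long-run distribution of investments and the finer structure of uninvadable states.

\subsection{Bounded diversity under finite variance}

\noindent\textbf{Result 1.} \textit{Fix a distribution with $q_1>0$ and $\langle k^2\rangle<\infty$. In every uninvadable state, the highest level of cheating and the number of strategies are bounded independently of $\alpha$.}

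\medskip
To prove this, note that $w\ge W(1)\ge p_1/e$, whereas
\[
W(u)\le\sum_k kp_k\,\frac uk\,e^{-u/k}.
\]
The right-hand side tends to zero as $u\to\infty$ by dominated convergence, so the support lies in a fixed interval. Moreover, $F-1$ equals $-1$ at the origin, and $|F(z)|\le(e/p_1)|z|e^{|z|}$ for complex $z$. Jensen's formula therefore bounds the number of zeros of $F-1$ in that interval.

Result 1 covers the pure power laws with $\tau>3$. The threshold $3$ in the results below thus cannot be raised.

\subsection{Consequences for the distribution of investments}

A heuristic argument suggests what to expect. A player at level $u$ ruins groups much smaller than $u$ and underexploits groups much larger than $u$. Its fitness is therefore roughly $g(u)$, where
\begin{equation}
g(k)=c\,k^\theta e^{-\psi(k)},\qquad c=\frac{A}{\langle k\rangle w}=\frac{p_1}{b_1w}.
\label{g}
\end{equation}
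Equal fitness at all scales requires $\psi(k)\approx\theta\log k+\text{const}$, which corresponds to the tail $\mu(>u)\approx\theta/u$. This is the tail of the inverse-square density $\theta/u^2$.

The heuristic does not exclude populations that form widely spaced clusters or oscillate indefinitely. Appendix A deals with both possibilities. An overbar denotes the time average over $[0,T]$.

\medskip
\noindent\textbf{Result 2.} \textit{Let the distribution of group size be broad. Let $\mu_t$ be either a constant uninvadable state or a solution of \eqref{rep} whose initial support is all of $[0,\alpha]$. Then the following hold for all sufficiently large $T$.}

\textit{(a) The mean level of cheating, the mean payoff, and the tail satisfy}
\[
\overline{\textstyle\int u\,d\mu}=\theta\log N+O(1),\qquad
\overline{|\log(w/p_1)|}\le C,\qquad
\overline{\mu(>u)}\le \frac Cu\quad(1\le u\le N).
\]

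\textit{(b) For each $\varepsilon>0$ there is a set $X\subset[0,\log N]$ of total length at most $C_\varepsilon$, possibly depending on the solution and on $T$, with this property. If $1\le u\le N$ and $\log u\notin X$, then}
\begin{equation}
|u\,\mu_t(>u)-\theta|\le\varepsilon
\label{law}
\end{equation}
\textit{for all but a fraction $\varepsilon$ of the times $t\in[0,T]$.}

\medskip
The exponent of the law is the same for every $\tau<3$, and group size affects only the prefactor. Where the law holds at $u=k$, a group of size $k$ contains on average about $3-\tau$ players who cheat at a level above $k$.

Part (a) shows that the singular strategy can be a poor guide to eventual investments. Take geometric group sizes and $\alpha=2N$. At the singular strategy, players cheat at a level close to $N$, invest about $1/2$, and receive a payoff \eqref{pay} of order $Ne^{-N}$. In every uninvadable state, the mean level of cheating is only $3\log N+O(1)$. The mean investment then tends to $1$, and the mean payoff is of order $N^{-2}$. Diversification therefore raises the mean payoff by an exponentially large factor.

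Mean cheating can also move the other way. For a pure power law with $2<\tau<3$, the singular level stays fixed as $\alpha$ increases, while the eventual mean level grows like $(3-\tau)\log\alpha$.

\subsection{Consequences for the number of coexisting strategies}

In Appendix B we show that uninvadable states have no exceptional intermediate scales, and that they contain many strategies.

\medskip
\noindent\textbf{Result 3.} \textit{Let the distribution of group size be broad, and let $\mu$ be any uninvadable state.}

\textit{(a) For each $\varepsilon>0$, inequality \eqref{law} holds for all $u$ with $C_\varepsilon\le u\le N/C_\varepsilon$.}

\textit{(b) For each $0<\beta<\gamma$, the number $n$ of strategies in $\mu$ satisfies}
\begin{equation}
n\ge\beta\Big(\frac{\log N}{2\pi}\Big)^2-C_\beta\log N .
\label{count}
\end{equation}

For the two families of Sect.~2.3 this gives $n\ge(1-o(1))(\log N/2\pi)^2$. In particular, one fixed power law with $2<\tau<3$ supports arbitrarily many strategies as $\alpha$ grows, although its mean group size is finite.

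Since each strategy exploits a range of group sizes of fixed logarithmic width, limiting similarity would suggest a number of strategies of order $\log N$. Result 3 shows that the packing is tighter than this. By part (a), the ratio between neighboring levels of cheating tends to one away from the two ends of the range.

\section{Conclusions}

In the \textit{Dictyostelium} game with broadly distributed group sizes and large $N$, the tragedy of the commune produces a whole hierarchy of cheaters. Most players cheat little, and ever rarer types exploit ever larger groups. Their frequencies follow an inverse-square law, and for geometric group sizes the resulting population is far more productive than the uniform one at the branching point.

These results are asymptotic. The bound \eqref{count} grows slowly, and we have not evaluated its error term, so it makes no prediction for aggregates of a few amoeba strains. Nor have we shown that uninvadable states are unique or that trajectories converge. The proofs require neither property.

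Three questions seem especially worth pursuing. The first is whether $n\sim(\log N/2\pi)^2$ for geometric and logarithmic group sizes, which we conjecture but have not proved. The second is whether small mutations alone, starting from one strategy, build the entire hierarchy. The third is how the law changes for other benefit and cost functions.

\section*{Appendix A: Demographic dynamics}

Here we prove Result 2 by time averaging, a standard device for replicator equations \cite{HS}. We need only two properties of the dynamics. For large $T$,
\begin{equation}
\overline{F(u)}\le1+\frac1N\quad(1\le u\le N),\qquad
\overline{\textstyle\int\phi\,d\mu}\le1+\overline{\textstyle\int\phi F\,d\mu}\quad(0\le\phi\le\alpha).
\label{avg}
\end{equation}
Both are immediate for an uninvadable state. For a trajectory, the second follows by integrating $\frac d{dt}\int\phi\,d\mu$ and taking $T\ge\alpha$. For the first, note that $F(u)/u$ is decreasing and that $\mu_T=e^{T(\overline F-1)}\mu_0$. Hence, for $0<\eta<1$,
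\[
1\ge\mu_0\big([(1-\eta)u,u]\big)\exp\big(T[(1-\eta)\overline{F(u)}-1]\big).
\]
The initial mass appearing here is bounded below uniformly for $u\in[1,N]$. It suffices to take $\eta$ small and then $T$ large.

\subsection*{A.1 Preliminary bounds}

We write
\[
F(u)=u\sum_k\frac{a_k}{k^2}e^{-u/k},\qquad a_k=b_kc\,k^\theta\Big(1-\frac{\psi(k)}k\Big)^{k-1}.
\]
Since $(1-\psi^2/k)e^{-\psi}\le(1-\psi/k)^{k-1}\le e^{-\psi+\psi/k}$, we have
\begin{equation}
(1-\psi^2/k)\,b_kg\le a_k\le(1+2\psi/k)\,b_kg\le3b_kg ,
\label{ak}
\end{equation}
where $\psi$ and $g$ are evaluated at $k$.

From $F(1)\ge b_1c/e$ we obtain $\overline c\le C$. For an integer $j\le N$ we have $g(j)\le C(a_j+c)$. This follows from \eqref{ak} if $\psi(j)^2\le j/2$, and from \eqref{g} otherwise. For real $k\in[1,N]$, average $g(k)\le2^\theta g(j)$ over the integers $j\in[k/2,k]$. Because $F(k)\ge e^{-2}k^{-1}\sum_ja_j$, this gives $g(k)\le C(F(k)+c)$. Also $g(k)\le c$ for $k\le1$. Thus $\overline{g(k)}\le C$ for $0<k\le N$.

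Let $\delta=\min\{1/2,\gamma/(2\theta)\}$. For $0<j\le k\le N$, H\"older's inequality gives
\begin{equation}
\overline{g(k)e^{\delta(\psi(k)-\psi(j))}}
=(k/j)^{\theta\delta}\,\overline{g(k)^{1-\delta}g(j)^\delta}\le C(k/j)^{\gamma/2}.
\label{hold}
\end{equation}
Put $D=k\,d/dk$ and $J=D\psi-D^2\psi$. With $s=u/k$,
\begin{gather*}
D\psi=\int k(1-e^{-s}-se^{-s})\,d\mu,\qquad J=\int ks^2e^{-s}\,d\mu,\\
2\big(\psi(k)-\psi(k/2)\big)=\int k(1-e^{-s})^2\,d\mu .
\end{gather*}
The last integrand dominates the other two. Taking $j=k/2$ and $j=1$ in \eqref{hold}, we obtain
\begin{equation}
\overline{g\,(1+D\psi+J)}\le C,\qquad \overline{g\,(1+\psi)^3}\le Ck^{\gamma/2}\qquad(1\le k\le N).
\label{mom}
\end{equation}

We also need a lower bound on $c$. As $\int ue^{-u/k}d\mu\le\psi(k)$,
\[
1=\int F\,d\mu\le3\sum_k\frac{b_k\,g(k)\psi(k)}{k^2}\le Cc\sum_kb_kk^{\theta-2}e^{-(1-\delta)\psi(k)} .
\]
Condition \eqref{H2} implies $\sum_{k>N}b_kk^{\theta-2}\le KN^{\theta-1}$. Since $\psi$ increases, the terms of the last sum with $k>N$ total at most a constant times those with $N/2\le k\le N$. Therefore
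\[
c^{-\delta}\le C\sum_{k\le N}k^{\theta\delta-2}g(k)^{1-\delta},
\]
and the right-hand side has bounded average. It follows that $\overline{|\log c|}\le C$, which is the claim about $w$ in Result 2(a).

Finally, we compare sums with integrals. Let $R\le N$ be a positive integer, and let $f=1$ or $f=J$. By \eqref{H1}, \eqref{ak} and $J+|DJ|\le C\psi$, we have for $1\le k\le N$
\begin{equation}
|a_k-g|\le Cg\big[(1+\psi)^2k^{-\gamma}+(k/N)^\gamma\big],\qquad
\Big|\frac d{dk}\frac{gf}k\Big|\le\frac{Cg(1+\psi)^2}{k^2}.
\label{err}
\end{equation}
Summing these errors with the help of \eqref{mom} gives
\begin{equation}
\sum_{k\le R}\frac{\overline{a_kf(k)}}k=\int_1^R\overline{gf}\,\frac{dk}k+O(1).
\label{sumint}
\end{equation}
Moreover,
\[
\int_1^RF(u)\frac{du}u=\sum_k\frac{a_k}k\big(e^{-1/k}-e^{-R/k}\big)\ge\sum_{k\le R}\frac{a_k}k\Big(1-\frac1k-\frac kR\Big).
\]
Together with \eqref{avg}, \eqref{sumint} and $\overline{a_k}\le C$ for $k\le N$, this shows that
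\begin{equation}
\int_1^R\overline g\,\frac{dk}k\le\log R+C .
\label{intg}
\end{equation}

\subsection*{A.2 Selection on the mean level of cheating}

We measure deviations from the inverse-square law by
\[
h(x)=-\log g(e^x)=\psi(e^x)-\theta x-\log c ,
\]
and put $\ell=\log N$. At $k=e^x$ we have $h'=D\psi-\theta\ge-\theta$ and $J=\theta+h'-h''$. Consequently,
\begin{equation}
gJ=\theta g-Dg+D^2g-g\,h'^2 .
\label{key}
\end{equation}

We apply \eqref{avg} to $\phi(u)=\min(u,R)$, using
\[
\int\phi F\,d\mu=\sum_k\frac{a_k}{k^2}\int u\,\phi(u)e^{-u/k}\,d\mu .
\]
The terms with $k\le R$ total at most $\sum_{k\le R}a_kJ(k)/k$. By \eqref{sumint}, \eqref{key} and \eqref{intg}, their average is at most
\[
\theta\log R-\int_0^{\log R}\overline{e^{-h}h'^2}\,dx+C .
\]
The boundary terms from integrating \eqref{key} are bounded by \eqref{mom}.

For $k\ge R$ we have
\[
\int_0^u\big(e^{-v/k}-e^{-2v/R}\big)dv\ge e^{-u/k}\int_0^u(1-e^{-v/R})\,dv\ge\frac{u\min(u,R)}{4R}\,e^{-u/k},
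\]
and hence
\begin{equation}
\int u\min(u,R)e^{-u/k}\,d\mu\le4R\big(\psi(k)-\psi(R/2)\big).
\label{tail}
\end{equation}
By \eqref{hold}, the terms with $R<k\le N$ thus have total average at most $CR\sum_{k>R}k^{-2}(k/R)^{1/2}\le C$. For $k>N$, monotonicity of $\psi$ gives $g(k)e^{\delta\psi(k)}\le(k/N)^\theta g(N)e^{\delta\psi(N)}$, so that
\begin{equation}
\overline{a_k\big(\psi(k)-\psi(R/2)\big)}\le Cb_k(k/N)^\theta(N/R)^{1/2}.
\label{far}
\end{equation}
By \eqref{H2}, these terms contribute at most $C(R/N)^{1/2}$. Altogether,
\begin{equation}
\overline{\textstyle\int\phi\,d\mu}+\int_0^{\log R}\overline{e^{-h}h'^2}\,dx\le\theta\log R+C .
\label{bal}
\end{equation}

In the other direction, $\int\phi\,d\mu\ge\psi(R)=\theta\log R+h(\log R)+\log c$. The negative part of $h$ is at most $e^{-h}$, whose average is bounded on $[0,\ell]$. We conclude that
\begin{equation}
\overline{|h(x)|}\le C\quad(0\le x\le\ell),\qquad\int_0^\ell\overline{e^{-h}h'^2}\,dx\le C ,
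\label{ent}
\end{equation}
where $h'\ge-\theta$ extends the first bound to noninteger $e^x$. The tail bound in Result 2(a) is trivial for $u<2$. For $u\ge2$ it follows from \eqref{ent} and $u\,\mu(>u)\le C(\psi(u)-\psi(u/2))$.

To obtain the mean, repeat the argument with $\phi(u)=u$ and $R=N$. For $k>N$, replace \eqref{tail} by
\[
\int u^2e^{-u/k}d\mu\le4\min(k,\alpha)\big(\psi(k)-\psi(N/2)\big).
\]
For $k\le\alpha$ this follows from $J\le2(\psi(k)-\psi(k/2))$. For $k>\alpha$ it follows from \eqref{tail}, whose proof allows $R=\alpha$. By \eqref{far} and \eqref{H2}, inequality \eqref{bal} holds again. Since $\int u\,d\mu\ge\psi(N)$, this completes the proof of Result 2(a).

\subsection*{A.3 Recovering the distribution of strategies}

For each $\varepsilon>0$ there is $\eta>0$, depending only on $\varepsilon$ and $\theta$, such that
\begin{equation}
\max_{0\le t\le1}|h(x+t)-h(x)|\le\eta\quad\Longrightarrow\quad|e^x\mu(>e^x)-\theta|\le\varepsilon .
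\label{taub}
\end{equation}
The proof is the usual Tauberian argument \cite[Ch.~XIII]{Fe}. Take any sequence of states and points $u=e^x$ along which the maximum tends to zero. Put $U(v)=u\,\mu(>uv)$, so that $\psi(u/\sigma)=\int_0^\infty e^{-\sigma v}U(v)\,dv$. For $1/e<\sigma<1$, the convex functions $\psi(u/\sigma)-\psi(u)$ of $\sigma$ converge to $-\theta\log\sigma$. Their derivatives converge too, which gives
\[
\int_0^\infty e^{-\sigma v}\,vU(v)\,dv\to\theta/\sigma .
\]
By compactness and uniqueness of Laplace transforms, $vU(v)\,dv\to\theta\,dv$ vaguely. Each $U$ is monotone, so $U(1)\to\theta$, proving \eqref{taub}.

Now put $I(x)=\int_x^{x+1}e^{-h}h'^2$ for $0\le x\le\ell-1$, and let $C$ be the constant in \eqref{ent}. Since $\int\overline{I(x)}\,dx\le C$, we have
\[
\overline{I(x)}\le\tfrac12\varepsilon\eta^2e^{-\theta-2C/\varepsilon}
\]
outside a set of bounded length. Let $X$ be that set together with $[\ell-1,\ell]$. For $x\notin X$, Markov's inequality shows that both
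\[
h(x+1)\le2C/\varepsilon\qquad\text{and}\qquad I(x)\le\eta^2e^{-\theta-2C/\varepsilon}
\]
hold for all but a fraction $\varepsilon$ of the time. As $h\le h(x+1)+\theta$ on $[x,x+1]$, they imply $\int_x^{x+1}h'^2\le\eta^2$. The Cauchy--Schwarz inequality and \eqref{taub} now give Result 2(b).

\section*{Appendix B: Uninvadable states}

Here we prove Result 3. Let $\mu$ be uninvadable, with strategies $u_1,\dots,u_n$. The estimates of Appendix A now hold without overbars. Whenever we take a sequence of states, $\alpha$, $N$ and $q$ may vary, while $\tau,\gamma,K$ stay fixed.

\subsection*{B.1 Logarithmic coordinates}

Put
\[
x_j=\log u_j,\qquad M_j=u_j\,\mu(\{u_j\}),\qquad M=\sum_jM_j\delta_{x_j},\qquad d(x)=\min(x,\ell-x).
\]
The measure $M$ gives mass at most $C$ to every interval of length one. Below $\ell$ this follows from the tail bound in Result 2(a). Above $\ell$ it follows from
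\[
e^{-1}M([\ell,\infty))\le\int\big(u-N(1-e^{-u/N})\big)d\mu=\int u\,d\mu-\psi(N)\le C .
\]

Define $\rho(z)=\exp(z-e^z)$, $\check\rho(z)=\rho(-z)$ and $\kappa(x)=e^x-(1+e^x)\exp(-e^{-x})$. These kernels and their derivatives are $O(e^{-|x|})$ on the real line. For $\rho$, this also holds on each strip $|\operatorname{Im}z|\le y<\pi/2$, with $x=\operatorname{Re}z$, and $\rho$ integrates to one along horizontal lines in the strip. The formulas for $D\psi$ and $J$ become
\begin{equation}
\theta+h'=\kappa*M,\qquad\theta+h'-h''=\check\rho*M .
\label{conv}
\end{equation}
Thus each derivative of $h$ is uniformly bounded on $\mathbb R$. By \eqref{ent},
\begin{equation}
|h(x)|\le C\big(1+\operatorname{dist}(x,[0,\ell])\big),\qquad\int_0^\ell h'^2\le C .
\label{hb}
\end{equation}

The fitness deficit
\[
Z(z)=1-F(e^z)=1-\sum_k\frac{a_k}k\,\rho(z-\log k)
\]
is nonnegative on $[0,\ell]$. It vanishes to order at least two at every $x_j<\ell$. For any $0<\beta'<\gamma$ and $y<\pi/2$, we claim that
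\begin{equation}
Z(z)=\int_0^\ell\rho(z-t)\big(1-e^{-h(t)}\big)dt+O\big(e^{-\beta'd(x)}\big)
\qquad(0\le x\le\ell,\ |\operatorname{Im}z|\le y).
\label{Z}
\end{equation}
Indeed, $\psi(k)\le\theta\log k+C$ for $1\le k\le N$, so \eqref{err} gives $|a_k-g(k)|\le Ce^{-\beta'd(\log k)}$. Replacing $a_k$ by $g(k)$ for $k\le N$ therefore costs $O(e^{-\beta'd(x)})$. Replacing the resulting sum by an integral costs $O((1+x)e^{-x})$. For $k>N$ we use $a_k\le Cb_k(k/N)^\theta$ and $|\rho(z-\log k)|\le e^x/k$, so by \eqref{H2} these terms total $O(e^{x-\ell})$. Finally, $\int_0^\ell\rho(z-t)\,dt=1+O(e^{-d(x)})$.

\subsection*{B.2 The law at every intermediate scale}

We show that $h(x)\to0$ as $d(x)\to\infty$, uniformly over all states. By \eqref{taub}, this proves Result 3(a).

Take a sequence of states and points with $d(x)\to\infty$, and translate the points to the origin. Along a subsequence, $M$ converges vaguely, and $h$ and its derivatives converge locally uniformly. We denote the limits by the same letters. They satisfy \eqref{conv}, with $h$ bounded on $\mathbb R$ and $h'\in L^2(\mathbb R)$. By \eqref{Z}, the deficits converge locally uniformly to $Z=\rho*(1-e^{-h})$. This limit is nonnegative and vanishes on the support of $M$.

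Since $h''$ is bounded, $h'\to0$ at $\pm\infty$. Hence $Z-(1-e^{-h})\to0$ and $\kappa*M\to\theta>0$ there. The second limit implies that every sufficiently distant point lies within a bounded distance of the support of $M$, where $Z=0$. It follows that $h\to0$ at $\pm\infty$.

By Fubini's theorem, the exponential decay of $\rho$, and \eqref{conv}, we now have as $L\to\infty$
\begin{align*}
0=\int_{[-L,L]}Z\,dM&=\int_{-L}^L(1-e^{-h})(\theta+h'-h'')\,dx+o(1)\\
&=\theta\int_{-L}^LZ\,dx+\int_{-L}^Le^{-h}h'^2\,dx+o(1).
\end{align*}
The truncation errors are bounded by $C\int|h(t)|e^{-||t|-L|}dt$, which tends to zero. So do the boundary terms from integration by parts. Both integrands in the last line are nonnegative. Thus $h'=0$, and therefore $h=0$, as required.

\subsection*{B.3 Continuation to complex strategies}

To count strategies we need a rate for this convergence. Let $Z_0=\rho*h$ be the linearized deficit, and put $S=Z_0-Z_0'$. Direct integration gives $(\rho*\check\rho)(x)=1/(4\cosh^2(x/2))$. By \eqref{conv},
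\[
S'(z)=\sum_j\frac{M_j}{4\cosh^2((z-x_j)/2)}-\theta .
\]
Hence $S$ extends analytically to $|\operatorname{Im}z|<\pi$, with $|S'|\le C$ for $|\operatorname{Im}z|\le3\pi/4$. The formula $Z_0(z)=\int_0^\infty e^{-t}S(z+t)\,dt$ extends $Z_0$ to the same strip. Define
\begin{equation}
Q(z)=\theta+\sum_j\frac{M_j}{4\sinh^2((z-x_j)/2)} .
\label{Q}
\end{equation}
Then $Q\ge\theta$ on the real line, and $Q(z)=-S'(z-i\pi)$ for $0<\operatorname{Im}z<2\pi$.

Write $S_+(x)=S(x+i\pi/2)$ and
\[
E(x)=\Big(\int_x^{x+1}|S_+|^2\Big)^{1/2}.
\]
The function $E$ obeys the same pointwise bound as $|h|$ in \eqref{hb}. By Sect.~B.2 and Vitali's theorem, $E(x)\to0$ uniformly as $d(x)\to\infty$.

\medskip
\noindent\textbf{Lemma.} \textit{Let $0<\beta<1$, $0<\lambda<1$ and $0<\epsilon\le1$. Suppose that $E(x)\le C\epsilon e^{\beta|x-x_0|}$ for some $x_0$ and all real $x$. Then $|h(x)|\le C\epsilon e^{\beta|x-x_0|}$. Moreover, for some $y\in(\pi/4,\pi/2)$ depending only on $\lambda$,}
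\[
|Q(z)|\le C\epsilon^{1-\lambda}e^{|x-x_0|}\qquad(y\le\operatorname{Im}z\le\pi/2).
\]

\noindent\textit{Proof.} The Fourier transform of $\rho-\rho'$ is $\Gamma(2-i\xi)$. Taking transforms in the sense of distributions gives $h=\Lambda*\operatorname{Re}S_+$, where
\[
\hat\Lambda(\xi)=\frac1{\cosh(\pi\xi/2)\,\Gamma(2-i\xi)} .
\]
This function is analytic for $|\operatorname{Im}\xi|<1$. By Stirling's formula it is $O(|\xi|^{-3/2-\operatorname{Im}\xi})$ at infinity, hence square integrable along each horizontal line in that strip. Thus $e^{a|x|}\Lambda\in L^2$ for every $a<1$. The Cauchy--Schwarz inequality on unit intervals gives the bound on $h$.

It follows that $S'=(\rho'-\rho'')*h$ is $O(\epsilon e^{|x-x_0|})$ on the line $\operatorname{Im}z=y$. It is $O(1)$ on $\operatorname{Im}z=3\pi/4$. The three-lines theorem, applied to $S'(z)/\cosh^2((z-x_0)/2)$, yields
\[
|S'(z)|\le C\epsilon^{(y-\pi/4)/(3\pi/4-y)}e^{|x-x_0|}\qquad(\pi/2\le\operatorname{Im}z\le\pi-y).
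\]
The exponent tends to one as $y\to\pi/2$. Since $|Q(x+it)|=|S'(x+i(\pi-t))|$, the lemma follows. \hfill$\square$

\subsection*{B.4 The rate of approach}

We prove that, for every $0<\beta<\gamma$,
\begin{equation}
E(x)\le C_\beta\,e^{-\beta d(x)}\qquad(x\in\mathbb R).
\label{rate}
\end{equation}
The idea is that the double zeros of $Z$ cancel the poles of $Q$, much as singularities cancel in the loop equations of matrix models \cite{EK}. The product $ZQ$ is nonnegative on the real segment $[0,\ell]$, but after averaging it behaves like $-|S_+|^2$ at height $\pi/2$. These opposite signs force rapid variation in $x$.

Suppose that \eqref{rate} fails. For each state, $E(x)e^{\beta d(x)}$ attains a maximum at some point $x_0$, and along a sequence of states these maxima diverge. Put $\epsilon=E(x_0)$ and $d_0=d(x_0)$. The bounds on $E$ in Sect.~B.3 force $d_0\to\infty$ and $\epsilon\to0$. After translating $x_0$ to the origin, we have for all late terms of the sequence
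\[
E(0)=\epsilon,\qquad E(x)\le\epsilon e^{\beta|x|},\qquad e^{-\beta d_0}\le\epsilon .
\]

Choose $0<\lambda<1/2$ with $\beta'=(1+2\lambda)\beta<\gamma$, and take $y$ from the lemma. On the interval of integration in \eqref{Z}, $h$ is bounded, so $|1-e^{-h}-h|\le C|h|^{1+2\lambda}$. The part of $\rho*h$ from outside that interval is $O(e^{-d(x)})$. Hence
\begin{equation}
|Z(z)-Z_0(z)|\le C\epsilon^{1+2\lambda}e^{|x|}
\label{lin}
\end{equation}
on the rectangle $|x|\le d_0/2$, $0\le\operatorname{Im}z\le y$.

The product $ZQ$ is analytic and uniformly bounded on this rectangle. To see this, note that $Z$ and $Z''$ are bounded near the rectangle, by \eqref{Z} on a slightly wider strip and Cauchy's estimate. Thus $|Z(z)|\le C|z-x_j|^2$ whenever $|x-x_j|\le1$. The remaining terms of \eqref{Q} have a bounded sum.

Fix a real $\zeta$, and put
\[
\omega(z)=e^{-(z-\zeta)^2},\qquad\omega_+(x)=\omega(x+i\pi/2),\qquad V(x)=Z_0(x+i\pi/2).
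\]
Then $V'=V-S_+$, and the integral formula for $Z_0$ gives $|V(x)|\le C\epsilon e^{\beta|x|}$.

Move the integral of $\omega ZQ$ from the bottom of the rectangle to the top. The vertical sides contribute $O(e^{-d_0^2/5})=o(\epsilon^2)$. On the top, replace $Z$ by $Z_0$, which costs $O(\epsilon^{2+\lambda})$ by \eqref{lin} and the lemma. Extend the integral to the whole line at a further cost $o(\epsilon^2)$, and shift it to height $\pi/2$. At that height $Q=-(S_+')^*$, where the asterisk denotes complex conjugation. Integration by parts gives
\begin{equation}
\int_{-d_0/2}^{d_0/2}\omega ZQ\,dx=-\int\omega_+|S_+|^2\,dx+\int(\omega_++\omega_+')\,VS_+^*\,dx+o(\epsilon^2).
\label{main}
\end{equation}

We next show that the last integral is $o(\epsilon^2)$ along a subsequence. The right-hand side of \eqref{main} is $O(\epsilon^2)$, while $ZQ\ge\theta Z\ge0$ on the left. Thus $\int_{-d_0/2}^{d_0/2}\omega Z=O(\epsilon^2)$. By Cauchy's theorem and \eqref{lin},
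\[
\int\omega_+V\,dx=\int\omega Z_0\,dx=o(\epsilon).
\]
The functions $V/\epsilon$ are locally bounded, and their derivatives are locally bounded in $L^2$. A subsequence therefore converges locally uniformly to a function $V_\infty=O(e^{\beta|x|})$. This limit satisfies $\int\omega_+V_\infty=0$ for every real $\zeta$. So the two-sided Laplace transform of $e^{-(x+i\pi/2)^2}V_\infty(x)$ vanishes, and $V_\infty=0$. The Cauchy--Schwarz inequality and dominated convergence now give the claim.

Pass to a further subsequence along which $\epsilon^{-2}|S_+|^2dx$ converges vaguely to a measure $\nu$. We have $\nu([0,1])\ge1$ and $\nu([x,x+1])\le Ce^{2\beta|x|}$. The entire function
\[
G(\zeta)=\int e^{-(x-\zeta)^2}d\nu(x)
\]
is therefore positive for real $\zeta$. By \eqref{main}, $G(\zeta-i\pi/2)$ is real and nonpositive for real $\zeta$.

Schwarz reflection in these two lines shows that $G$ has period $i\pi$. It thus has an expansion $G(\zeta)=\sum_{m\in\mathbb Z}G_me^{2m\zeta}$. Since $|G(\zeta)|\le Ce^{2\beta|\operatorname{Re}\zeta|}$ on a period strip and $\beta<1$, all coefficients with $m\ne0$ vanish. So $G$ is a constant that is both positive and nonpositive. This contradiction proves \eqref{rate}.

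\subsection*{B.5 Counting strategies}

The last step adapts Newman's argument for lower bounds in rational approximation \cite{Ne}; see \cite{TNW} for the associated potential theory.

For each $x_0\in[0,\ell]$, apply the lemma with $\epsilon=e^{-\beta d(x_0)}$, as \eqref{rate} permits. Because $\beta<\gamma$ and $\lambda\in(0,1)$ are arbitrary, we obtain
\[
|Q(x\pm i\pi/2)|\le C_\beta\,e^{-\beta d(x)}
\]
for every $0<\beta<\gamma$. This holds for all real $x$, since $Q$ is bounded on these two lines and $d<0$ outside $[0,\ell]$.

The function
\[
H(z)=Q(z)\prod_{j=1}^n\tanh^2\frac{z-x_j}2
\]
is bounded and analytic for $|\operatorname{Im}z|\le\pi/2$, and $|H|=|Q|$ on the boundary. The Poisson inequality for the strip gives
\[
\log|H(x)|\le\int\frac{\log|Q(t+i\pi/2)|}{\pi\cosh(x-t)}\,dt\le C_\beta-\beta d(x).
\]
As $Q\ge\theta$ on the real line, it follows that
\[
2\sum_{j=1}^n\log\coth\frac{|x-x_j|}2\ge\beta d(x)-C_\beta .
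\]
We integrate over $[0,\ell]$, using $\int_{\mathbb R}\log\coth(|x|/2)\,dx=\pi^2/2$ and $\int_0^\ell d(x)\,dx=\ell^2/4$. This yields
\[
\pi^2n\ge\frac{\beta\ell^2}4-C_\beta\,\ell ,
\]
which is \eqref{count} and completes the proof of Result 3.

\end{document}
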